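# Negative Transfer in Meta Dynamic Pricing: Lower Bounds for Learning Across Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the guarantees of Bastani, Simchi-Levi and Zhu for meta dynamic pricing can be improved. Their algorithms, Meta-DP and Meta-DP++, price $N$ products for $T$ periods each by Thompson sampling. They learn a shared Gaussian prior by averaging least-squares estimates from earlier products, and both are stated to have meta regret growing as $\sqrt N$. We construct an instance with three features, satisfying all of their assumptions, on which both algorithms have meta regret $\tilde\Omega(NT)$. This is the largest possible order, and it is worse by a factor $\sqrt T$ than transferring nothing. Adaptive pricing for a rare customer type biases the learned prior. That bias freezes the price of a frequent type at a value where it goes uncorrected. The failure disappears if the prior is estimated from the non-adaptive initial periods alone. We show that Meta-DP++ then still has meta regret $\Omega(\sqrt{NT})$ on an instance with two features. The cause is prior widening: without it, the meta regret is polylogarithmic in $N$.

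## 1. Introduction

A retailer that has priced many related products holds data that should help it price the next one. A natural approach is to fit a demand curve to each past product, average the fits, and use the result as the prior for the next experiment. The past prices, however, were chosen by a learning algorithm in response to demand. Can a prior learned from such data do lasting harm?

We study this question in the model of Bastani, Simchi-Levi and Zhu (2019), henceforth BSZ. Demand parameters for $N$ products are drawn from an unknown Gaussian prior, and each product is priced for $T$ periods. Performance is measured by *meta regret*, the revenue lost relative to Thompson sampling with the true prior. For a fixed number of features, BSZ state a bound of $\tilde O(\sqrt{NT})$ for Meta-DP, which learns the prior mean. They state $\tilde O(N^{1/2}T^{3/2})$ for Meta-DP++, which also learns the covariance and widens it as a precaution. They give no lower bounds.

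We show that neither bound holds for the algorithms as defined. Least squares is biased when prices react to earlier demand shocks, and averaging over products removes the noise but keeps the bias. One might expect this bias to shrink with $T$, or to be corrected within each new experiment. In our example neither happens. The bias stays many prior standard deviations wide, and it stops Thompson sampling from trying the prices that would reveal it.

The algorithms can be repaired by using only the first few, non-adaptive periods of each product. We then find that widening, which is a deliberate bias, costs order $\sqrt{NT}$ by itself. Once both biases are removed, the polynomial dependence on $N$ disappears.

### 1.1. Related Literature

Meta-learning for Thompson sampling has since been studied by Kveton et al. (2021), Basu et al. (2021), Simchowitz et al. (2021) and Peleg et al. (2022). The last is the closest to our work. Peleg et al. point out that estimates from adaptive periods are biased and would make the estimated prior inconsistent, so they use only the initial periods. With a widened covariance, they prove $\tilde O(\sqrt{NT})$ relative regret for linear bandits with continuously distributed actions. BSZ also mention the initial-period estimator, as an option for overlapping epochs. The repair is therefore not ours. We know of no earlier lower bound on the regret caused by this bias or by the vanishing widening term.

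The bias of adaptively collected data is well documented (Nie et al. 2018, Shin et al. 2019). The source of bias that we exploit, a correlation between partial sums of the noise and its sample mean, is the one analyzed by Nickell (1981) and Stambaugh (1999). Averaging unit-level regressions is the mean-group estimator of Pesaran and Smith (1995).

Honda and Takemura (2014), Liu and Li (2016) and Simchowitz et al. (2021) prove lower bounds for Thompson sampling when it is handed an unsuitable prior. Hamidi and Bayati (2020) amplify an adaptivity bias to trap linear Thompson sampling for a time exponential in the dimension, and we borrow the idea of turning bias into a trap. Their examples use a mis-specified model and a designed sequence of action sets. In ours the dimension is three, the features are i.i.d., the model is correct, and the algorithm produces the harmful prior itself.

### 1.2. Main Contributions

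1. *Negative transfer:* Meta-DP and Meta-DP++ can have meta regret $\tilde\Omega(NT)$, even when all products share one feature distribution (Theorem 1). This disproves Theorems 2 and 3 of BSZ as stated.
2. *Cost of widening:* After the repair, Meta-DP++ can still have meta regret $\Omega(\sqrt{NT\log N})$, so the exponent of $N$ in its bound cannot be lowered (Theorem 2).
3. *Attainable improvement:* After the repair and without widening, the meta regret of product $i$ decays as $1/i$ rather than $1/\sqrt i$ (Theorem 3).

## 2. Problem Formulation

*Notation:* We write $L=\log T$ and $\|f\|_H=(f^\top Hf)^{1/2}$. Unmarked norms are Euclidean or operator norms, $e_j$ is a standard basis vector, and $\Phi$ is the standard normal distribution function. References to BSZ are to the arXiv version whose Eq. (6) estimates the prior mean from all $T$ periods.

### 2.1. Model

In epoch $i\le N$, a parameter $\theta_i=(\alpha_i,\beta_i)\in\mathbb R^{2d}$ is drawn independently from $P_*=\mathcal N(\theta_*,\Sigma_*)$. In each period $t\le T$ the seller sees an independent feature vector $x_t\sim\mathcal P$, posts a price $p_t\in[p_{\min},p_{\max}]$, and observes demand

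$$D_t=\langle m_t,\theta_i\rangle+\varepsilon_t,\qquad m_t=(x_t,p_tx_t),\qquad \varepsilon_t\sim\mathcal N(0,1).$$

Revenue is $p_tD_t$. Let $V_t=\sum_{r\le t}m_rm_r^\top$.

### 2.2. Assumptions

BSZ assume

$$\|x_t\|\le x_{\max},\qquad \|\theta_*\|\le\theta_{\max},\qquad \mathbb E[x_tx_t^\top]\succeq\lambda_0I,\qquad \underline\lambda I\preceq\Sigma_*\preceq\overline\lambda I.$$

Their constants depend polynomially on these bounds. In our examples, $d$, the price range, $x_{\max}$ and $\lambda_0$ are absolute constants. The quantities $\theta_{\max}$, $\overline\lambda$ and $1/\underline\lambda$ are at most fixed powers of $\log T$.

### 2.3. Thompson Sampling and Meta Regret

Fix $\lambda_e>0$. For a Gaussian prior $Q$, the policy $\mathrm{TS}(Q)$ starts with an *initialization*. It posts $p_{\min}$ in odd periods and $p_{\max}$ in even periods, up to the first time $\tau$ at which $V_\tau\succeq\lambda_eI$. In each later period it samples a parameter from its posterior and posts the price that is optimal for the sample.

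Let $R$ be the total mean revenue lost after time $\tau$ relative to a seller who knows $\theta_i$. Write $\mathrm{Reg}(Q)=\mathbb E[R]$ when $\mathrm{TS}(Q)$ faces $\theta_i\sim P_*$. The *meta oracle* is $\mathrm{TS}(P_*)$. The initialization does not depend on the prior, so an algorithm that uses $Q_i$ in epoch $i$ has meta regret

$$\mathcal R_{N,T}=\sum_{i=1}^N\big(\mathbb E\,\mathrm{Reg}(Q_i)-\mathrm{Reg}(P_*)\big).$$

The next lemma follows the argument of Russo and Van Roy (2014), in the second-moment form used by Takeno and Iwazaki (2026). Appendix A gives the proof.

**Lemma 1.** *The meta oracle has $\mathbb E[R^2]\le CTL^2$, where $C$ does not depend on $P_*$.*

### 2.4. The Algorithms

Let $\theta_j^{\rm all}$ and $\theta_j^{\rm init}$ be the least-squares estimates from all $T$ periods and from the first $\tau$ periods of epoch $j$. On the exponentially unlikely event $\tau>T$, we set both estimates and $V_\tau^{-1}$ to zero.

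*Meta-DP* uses a fixed wide prior for $N_0$ exploration epochs. It then uses $\mathcal N(\hat\theta_i,\Sigma_*)$, where

$$\hat\theta_i=\frac1{i-1}\sum_{j<i}\theta_j^{\rm all}.\tag{1}$$

*Meta-DP++* uses $N_1$ exploration epochs and then $\mathcal N(\hat\theta_i,\hat\Sigma_i+\omega_iI)$. Here $\hat\Sigma_i$ is the sample covariance of $(\theta_j^{\rm init})_{j<i}$ minus $\mathbb E[V_\tau^{-1}]$, and the widening is

$$\omega_i=\frac{128(\overline\lambda\lambda_e^2+16d)}{\lambda_e^2}\sqrt{\frac{5d\log(2N^2T)}{i}}.$$

On our instances, BSZ's choices satisfy $N_0\le\mathrm{polylog}(NT)$ and $T^2\log(NT)\le N_1\le T^2\,\mathrm{polylog}(NT)$. We call either algorithm *repaired* if $\theta_j^{\rm init}$ replaces $\theta_j^{\rm all}$ in (1).

## 3. Linear Meta Regret

### 3.1. Overview

The instance has three kinds of customers. *Anchor* customers are best served at an end of the price range, so their demand at the other end is seen only during initialization. *Rare* customers have an interior optimal price, and pricing them adaptively biases the estimates of these seldom-seen demands. *Marginal* customers are frequent, and the biased estimates decide whether they are offered anything above the lowest price.

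### 3.2. Instance

Take the price range $[2,3]$. We use the coordinates $y=\alpha+2\beta$ and $u=\alpha+3\beta$, in which the regressor is $m=((3-p)x,(p-2)x)$. Least squares and Bayesian updating commute with this change, and norms change by constant factors.

A customer with $Y=\langle y,x\rangle$ and $U=\langle u,x\rangle$ has mean demand $Y$ at price 2 and $U$ at price 3. If $Y>U$, the optimal price is the projection onto $[2,3]$ of

$$\pi(Y,U)=1+\frac{Y}{2(Y-U)}=2-\frac{Y-2U}{2(Y-U)}.\tag{2}$$

If $\pi\in[2,3]$, posting $p$ loses $(Y-U)(p-\pi)^2$.

Let $d=3$, $M=L^5$ and $\nu=L^{-\kappa}$, where $\kappa$ is a large absolute constant. There are five customer types. The rare type has probability $\nu^{-6}/T$, and the other four are equally likely.

| Type | Feature | Nominal $(Y,U)$ | Nominal optimal price |
|---|---|---|---|
| anchor | $e_1$ | $M(12,10)$ | $3$ |
| anchor | $e_2$ | $M(6,2)$ | $2$ |
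| anchor | $e_3$ | $M(4,1)$ | $2$ |
| marginal | $e_2-e_3$ | $M(2,1)$ | $2$, with $\pi=2$ exactly |
| rare | $e_1+e_2$ | $M(18,12)$ | $5/2$ |

Under $P_*$ the six coordinates are independent. Each coordinate other than $y_3$ has its nominal value as mean and has standard deviation $\nu^5$. The coordinate $y_3$ has mean $4M-\varrho L^3$ and standard deviation $L^3$, where $\Phi(-\varrho)=\nu^{10}$. With overwhelming probability, every type has positive, decreasing mean demand on $[2,3]$. The assumptions hold with $x_{\max}=\sqrt2$ and $\lambda_0=1/5$.

**Theorem 1.** *Fix $\lambda_e>0$ and let $T$ be sufficiently large. On this instance,*

$$\mathcal R_{N,T}\ \ge\ \frac{NT}{(\log T)^{24\kappa}}$$

*for Meta-DP whenever $N\ge T$, and for Meta-DP++ whenever $N\ge T^3$.*

Every policy has meta regret $\tilde O(NT)$ here. Running the prior-free algorithm of Abbasi-Yadkori et al. (2011) separately on each product gives $\tilde O(N\sqrt T)$, so transfer is harmful. The theorem contradicts both of BSZ's bounds already at $N=T^3$. Since the instance does not depend on $N$, it also rules out any bound sublinear in $N$, whatever its dependence on the other parameters.

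### 3.3. Proof Strategy

Call $\mathcal N(\mu,\Sigma)$ *admissible* if $\|\mu-\theta_*\|\le L$ and $\|\Sigma-\Sigma_*\|\le T^{-1/2}$. A crude bound will show that almost every epoch uses an admissible prior. Set $\Delta=\nu^4L^{-10}$. The first step shows that every admissible prior, including the true one, produces a bias of the same sign.

**Lemma 2.** *For admissible $Q$, the bias $b=\mathbb E[\theta^{\rm all}-\theta]$ under $\mathrm{TS}(Q)$ satisfies $\|b\|\le\nu^4/2$ and $b_{u_2}-b_{u_3}\le-2\Delta$.*

The intuition is as follows. A positive shock from a rare customer raises the later prices for that type, while later shocks have mean zero. The regression therefore associates high prices with low residuals and overstates price sensitivity. Up to logarithms, each of the $\nu^{-6}$ rare customers contributes about the prior variance $\nu^{10}$ to this covariance. Their prices vary too little to add appreciable information about the slope, so the contributions accumulate undiluted. The total, $\nu^4$, far exceeds the prior standard deviation $\nu^5$.

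The second step shows that a prior carrying this bias is not corrected.

**Lemma 3.** *Let $Q$ be admissible with mean $\theta_*+h$, where $\|h\|\le\nu^4$ and $h_{u_2}-h_{u_3}\le-\Delta$. Then $\mathrm{Reg}(Q)\ge\nu^{23}T$.*

Such a prior underestimates marginal demand at high prices. For some products it keeps the marginal price at 2 although a higher price is better, and sales at price 2 say nothing about $u$. The large variance of $y_3$ lets the two lemmas hold on one instance. For most products the marginal price is clearly 2, and these products sustain the bias. A smaller group near the threshold pays for it. Appendix B gives the proofs.

**Remark 1.** The step of BSZ's analysis that fails is their Lemma 1, whose proof treats the estimates averaged in (1) as unbiased. Our example does not affect their prior alignment technique, which we use for Theorem 3.

## 4. The Cost of Prior Widening

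### 4.1. Overview

After the repair, the estimation error in epoch $i$ has size $1/\sqrt i$ and essentially zero mean. The widening has about the same size but always points in one direction. Since the true prior need not minimize $\mathrm{Reg}(\cdot)$, such a shift can have a first-order cost.

### 4.2. Instance

Keep the prices and coordinates of Section 3.2 and let $d=2$. The features $e_1$, $e_2$ and $(e_1+e_2)/\sqrt T$ are equally likely. We call customers of the last type *small*. The prior has means $(y_1,u_1)=(12,10)$ and $(y_2,u_2)=(6,2)$, and covariance $\nu^2I$.

**Theorem 2.** *Fix $\lambda_e>0$, let $T$ be sufficiently large, and let $T^5\le N\le\exp(L^{3/2})$. On this instance, repaired Meta-DP++ has*

$$\mathcal R_{N,T}\ge c\sqrt{NT\log N},$$

*where $c>0$ depends only on $\lambda_e$.*

The next result shows that widening is responsible.

**Theorem 3.** *Consider any instance satisfying Section 2.2, with $d$ and the price range fixed. There is a $C$, polynomial in $\lambda_e$, the assumed bounds and their reciprocals, with the following property. If $T\ge C\log(2N)$, the meta regret of each non-exploration epoch $i\ge C$ is at most*

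*(a) $C\sqrt T\,L/i$ for repaired Meta-DP;*

*(b) $CT^2L^2/i$ for repaired Meta-DP++ with $\omega_i=0$, where any prices may be used after initialization if $\hat\Sigma_i$ is not positive definite.*

Each remaining epoch costs at most $CT$, so both totals are polylogarithmic in $N$. On the instance of Theorem 2, removing the widening lowers the meta regret from $\Omega(\sqrt{NT})$ to $\tilde O(T^3)$. This is a polynomial gain once $N\ge T^6$.

### 4.3. Proof Strategy

Small customers contribute revenue of order $\sqrt T$ but only a constant amount of information. The prior covariance therefore controls the dispersion of their prices for the whole epoch. Coupling two runs of Thompson sampling gives the following expansion.

**Lemma 4.** *On the instance of Section 4.2 there is a matrix $\Omega\succeq0$ with $c\le\operatorname{tr}\Omega\le C$ such that the following holds. If $Q=\mathcal N(\theta_*+\nu h,\nu^2(I+F))$ and $\epsilon=\|h\|+\|F\|\le\nu$, then*

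$$\mathrm{Reg}(Q)-\mathrm{Reg}(P_*)=\nu^2\sqrt T\,\big(\operatorname{tr}(\Omega F)+\tilde O(\nu\epsilon)\big)+O(e^{-cL^2}).$$

*The power of $L$ hidden in $\tilde O$ does not depend on $\kappa$.*

Widening thus costs order $\omega_i\sqrt T$ in epoch $i$, while an unbiased error contributes nothing to the linear term. Appendices C and D give the proofs.

## 5. Discussion & Conclusions

In meta dynamic pricing, the bias of the learned prior matters far more than its variance. Averaging full-horizon regressions can give meta regret of order $NT$. Widening an unbiased estimate can give order $\sqrt{NT}$. Using the unbiased estimate directly gives polylogarithmic dependence on $N$.

Our lower bounds concern specific algorithms rather than all policies. The instances depend on $T$ and involve large powers of $\log T$, so they do not conflict with BSZ's experiments, where widening helps in early epochs. We have not determined the exact dependence on $T$ for repaired Meta-DP++: our lower bound has $T^{1/2}$ and BSZ's upper bound has $T^{3/2}$.

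---

## Appendix

In Appendices B and C, the constants $c,C>0$ depend only on $\lambda_e$. There, $\tilde O(x)$ denotes a quantity of norm at most $L^{k}x$, for an absolute constant $k$ that **does not depend on $\kappa$**. We choose $\kappa$ much larger than the finitely many exponents $k$ that occur, and then take $T$ large. In particular $\tilde O(\nu^5)=o(\Delta)$, and any negative power of $T$ is smaller than any fixed power of $\nu$.

### A. Preliminaries

Consider one epoch with prior $\mathcal N(\mu,\Lambda^{-1})$. Let $S_t=\sum_{r\le t}m_r\varepsilon_r$ and $H_t=\Lambda+V_{t-1}$. The posterior in period $t$ is $\mathcal N(\mu_t,H_t^{-1})$, where

$$\Lambda(\mu_t-\mu)=S_{t-1}-V_{t-1}(\mu_t-\theta).\tag{3}$$

Write the sample as $\tilde\theta_t=\mu_t+K_t\xi_t$, where $K_tK_t^\top=H_t^{-1}$ and the $\xi_t$ are independent standard Gaussian vectors. Equation (3) is equivalent to $H_t(\mu_t-\theta)=\Lambda(\mu-\theta)+S_{t-1}$. Hence, for $t>\tau$,

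$$\|\mu_t-\theta\|_{H_t}\le\|\mu-\theta\|_\Lambda+\|S_{t-1}\|_{V_{t-1}^{-1}},\qquad\|\tilde\theta_t-\mu_t\|_{H_t}=\|\xi_t\|.\tag{4}$$

We use three standard facts.

**(F1)** The matrix Chernoff bound gives $\Pr(\tau>t)\le Ce^{-ct}$, as in Appendix A of BSZ. Also $V_\tau\succeq cI$ in either coordinate system.

**(F2)** Theorem 1 of Abbasi-Yadkori et al. (2011) applies to any non-anticipating prices. It states that, with probability at least $1-e^{-x}$,

$$\|S_t\|^2_{(I+V_t)^{-1}}\le\log\det(I+V_t)+2x\quad\text{for all }t.$$

On that event, $\|S_t\|^2_{V_t^{-1}}\le C(L+x)$ for $\tau\le t\le T$. On our instances it follows that $\mathbb E\|\theta^{\rm all}-\theta\|^2\le CL$, whatever prior is used.

**(F3)** The estimates $\theta_j^{\rm init}$ are i.i.d. Given the features of a completed initialization, their law is $\mathcal N(\theta_*,\Sigma_*+V_\tau^{-1})$. Their average and $\hat\Sigma_i$ therefore have bias at most $C'e^{-cT}$ and variance at most $C'/i$, with $C'$ polynomial in the assumed bounds.

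**Proof of Lemma 1.** For $t>\tau$, let $g_t$ be the loss in period $t$ and $m_t^*$ the regressor at the optimal price. Since $p_t$ is optimal for $\tilde\theta_t$,

$$g_t\le p_{\max}\|\tilde\theta_t-\theta\|_{H_t}\big(\|m_t^*\|_{H_t^{-1}}+\|m_t\|_{H_t^{-1}}\big).$$

Given the history and $x_t$, the vectors $\theta$ and $\tilde\theta_t$ are i.i.d. Thus $m_t^*$ and $m_t$ have the same conditional law, and $\frac12\|\tilde\theta_t-\theta\|^2_{H_t}$ is $\chi^2_{2d}$. Both norms in parentheses are at most $C$. Truncating the $\chi^2$ variable at $CL$ gives

$$\mathbb E\sum_{t>\tau}g_t^2\le C+CL\,\mathbb E\sum_{t>\tau}\|m_t\|^2_{H_t^{-1}}.$$

Each summand on the right is at most $\|m_t\|^2_{V_{t-1}^{-1}}\le C\log(\det V_t/\det V_{t-1})$, so their sum is at most $CL$. Finally, $R^2\le T\sum_{t>\tau}g_t^2$. ∎

### B. Analysis of the Linear Meta Regret Instance

Split the coordinates into blocks $A=(u_1,y_2,y_3)$ and $B=(y_1,u_2,u_3)$, denoted by superscripts. At their optimal prices, the anchors reveal exactly block $A$. At price $p$, the $B$-part of the regressor is

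- $a(p)=(3-p,\,p-2,\,0)$ for a rare customer, and
- $(p-2)\ell$ for a marginal customer, where $\ell=(0,1,-1)$.

Define $G(\theta)=(y_2-y_3)-2(u_2-u_3)$, and write $G$ for its value at the true parameter. Near the nominal parameter, (2) shows that the optimal marginal price is 2 exactly when $G(\theta)\ge0$. We have $G\sim\mathcal N(\varrho L^3,L^6+9\nu^{10})$ with $1\le\varrho=O(\sqrt{\kappa\log L})$. The normal density at $\varrho$ is at least $\Phi(-\varrho)$, so

$$\Pr(G<L^2)\le2\nu^{10},\qquad\Pr(-\Delta\le G\le-\Delta/2)\ge c\Delta\nu^{10}L^{-3}.\tag{5}$$

For an admissible prior, $\|\Lambda-\Sigma_*^{-1}\|\le T^{-2/5}$. We take $K_t$ block triangular, so that $(K_t\xi_t)^B=((H_t^{-1})^{BB})^{1/2}\xi_t^B$.

#### B.1. The Clean Event

Let $t_1<\dots<t_n$ be the arrival times of the rare customers. Put $z_k=\varepsilon_{t_k}$, $Z_k=z_1+\dots+z_k$ and $\bar z=Z_n/n$. Let $\mathcal E$ be the event that all of the following hold.

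1. $\|\theta-\theta_*\|_{\Sigma_*^{-1}}\le L$, and $\|\xi_t\|\le L$ for all $t$.
2. $\tau\le L^2$, $t_1\ge\sqrt T$, and $\nu^{-6}/2\le n\le2\nu^{-6}$.
3. For $L^3\le t\le T+1$, each of the four frequent types appears at least $t/10$ times strictly between periods $L^2$ and $t$.
4. $|\varepsilon_t|\le L$ for all $t$, $|Z_k|\le L\nu^{-3}$ for all $k$, and $\|S_t\|_{V_t^{-1}}\le L$ for $\tau\le t\le T$.

The condition on $t_1$ fails with probability at most $\nu^{-6}/\sqrt T$. The others fail with probability $O(e^{-cL^2})$, by (F1), (F2), and Gaussian and binomial tail bounds. Hence $\Pr(\mathcal E^c)\le T^{-1/3}$.

**Lemma 5.** *Let the prior be admissible. On $\mathcal E$, for all $t>\tau$, both $\mu_t$ and $\tilde\theta_t$ are within $CL$ of $\theta$, and the anchors receive their nominal prices. Consequently, for every vector $f$ and every $L^3\le t\le T+1$,*

$$\|f^A\|\le\sqrt{10/t}\;\|f\|_{V_{t-1}}.\tag{6}$$

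*Proof.* We argue by induction on $t$, adding the claim that marginal prices after initialization are at most $5/2$.

By (4), $\|\mu_t-\theta\|_{H_t}\le CL\nu^{-5}$. So the five coordinates of $\mu_t-\theta$ other than $y_3$ are at most $CL$ in magnitude.

For $y_3$, let $\mathsf v\ge c$ be the corresponding diagonal entry of $V_{t-1}$. By the induction hypothesis, the $y_3$-entry of each earlier regressor is zero or has magnitude at least $1/2$. All entries have magnitude at most 1. So every entry in row $y_3$ of $V_{t-1}$ has magnitude at most $2\mathsf v$. Row $y_3$ of $\Lambda$ has norm at most $2L^{-6}$, and $\|\mu-\theta\|\le2L^4$. Row $y_3$ of $H_t(\mu_t-\theta)=\Lambda(\mu-\theta)+S_{t-1}$ now gives

$$\mathsf v\,|(\mu_t-\theta)_{y_3}|\le C+L\sqrt{\mathsf v}+CL\mathsf v.$$

Thus $\|\mu_t-\theta\|\le CL$. The same bound holds for $\tilde\theta_t$, since $H_t\succeq cI$.

The sample is therefore within $CL^4=o(M)$ of the nominal parameter, and (2) gives the claims about prices. Inequality (6) follows from condition 3. ∎

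#### B.2. Proof of Lemma 2

Let $\mathcal G$ be the $\sigma$-field generated by $\theta$, the features and the $\xi_t$. It is independent of the demand noise. Let $\mathcal E_0\in\mathcal G$ be the event that conditions 1–3 hold and $G\ge L^2$.

In Steps 1 and 2 we work on $\mathcal E\cap\mathcal E_0$. By Lemma 5, every marginal price after initialization is then 2. So only the initialization and the rare customers have regressors with a nonzero $B$-part.

*Step 1: Prices of the rare customers.* Let $q_k=p_{t_k}$ and $a_k=a(q_k)$. By (4) and (6), the $A$-parts of $\mu_{t_k}-\theta$ and $\tilde\theta_{t_k}-\theta$ have norm at most $T^{-1/5}$. The $B$-rows of (3) therefore give

$$\mu_{t_k}^B-\mu^B=\nu^{10}\sum_{l<k}a_l\big(z_l-a_l^\top(\mu_{t_k}^B-\theta^B)\big)+\tilde O(\nu^{10}).\tag{7}$$

The error term includes the initialization. Each summand is $\tilde O(1)$, so $\mu_{t_k}^B-\mu^B=\tilde O(\nu^4)$.

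Next, $(H_t^{BB})^{-1}\preceq(H_t^{-1})^{BB}\preceq(\Lambda^{-1})^{BB}$ and $V_T^{BB}=\tilde O(\nu^{-6})$. Hence $(H_t^{-1})^{BB}=\nu^{10}(I+\tilde O(\nu^4))$, and

$$\tilde\theta_t^B=\mu_t^B+\nu^5\xi_t^B+\tilde O(\nu^9).$$

Let $q_0$ be the optimal rare price at the parameter $(\theta^A,\mu^B)$, and let $a_0=a(q_0)$. The bounds above give $q_k=q_0+\tilde O(\nu^4)$.

On the right of (7), replace $a_l$ by $a_0$ and $\mu_{t_k}^B$ by $\mu^B$. This changes the expression by $\nu^{10}n\,\tilde O(\nu^4)=\tilde O(\nu^8)$, so

$$\tilde\theta_{t_k}^B-\mu^B=\nu^5\xi_{t_k}^B-\nu^{10}(k-1)a_0a_0^\top(\mu^B-\theta^B)+\nu^{10}Z_{k-1}a_0+\tilde O(\nu^8).$$

Let $\gamma=(-U,Y,0)/(2(Y-U)^2)$ be the gradient of the rare price in block $B$, evaluated at $(\theta^A,\mu^B)$. Define

$$g=\gamma^\top a_0,\qquad q_k^\circ=q_0+\nu^5\gamma^\top\xi_{t_k}^B-\nu^{10}(k-1)\,g\,a_0^\top(\mu^B-\theta^B).$$

These quantities are $\mathcal G$-measurable, and $q_k^\circ=q_0+\tilde O(\nu^4)$. The nominal values give $q_0=5/2+o(1)$ and $g=(1+o(1))/(24M)$. A Taylor expansion of (2) yields

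$$\rho_k:=q_k-q_k^\circ=g\nu^{10}Z_{k-1}+r_k,\qquad r_k=\tilde O(\nu^8),\qquad\rho_k=\tilde O(\nu^7).\tag{8}$$

*Step 2: The least-squares error.* Let $\delta=\theta^{\rm all}-\theta$, so that $V_T\delta=S_T$. By (6), $\|\delta^A\|\le CL/\sqrt T$. Put $W_0=V_\tau^{BB}\succeq cI$ and $a_k^\circ=a(q_k^\circ)$, and define

$$W=W_0+\sum_ka_ka_k^\top,\qquad W^\circ=W_0+\sum_ka_k^\circ a_k^{\circ\top},\qquad\delta^\circ=(W^\circ)^{-1}\Big(S_\tau^B+\sum_ka_k^\circ z_k\Big).$$

Given $\mathcal G$, we have $\delta^\circ\sim\mathcal N(0,(W^\circ)^{-1})$. Also given $\mathcal G$, each $r_k$ depends only on noise before $t_k$. Apply the sub-Gaussian martingale bound after truncating the $r_k$ at their bound in (8). Outside a further event of probability $O(e^{-cL^2})$, we obtain

$$\|\delta^\circ\|\le L,\qquad\sum_kr_kz_k=\tilde O(\nu^8\sqrt n)=\tilde O(\nu^5).$$

Let $v=(-1,1,0)$, so that $a_k=a_k^\circ+\rho_kv$. Subtracting the normal equations of $\delta^\circ$ from the $B$-rows of $V_T\delta=S_T$ gives

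$$W(\delta^B-\delta^\circ)=v\sum_k\rho_k(z_k-a_k^{\circ\top}\delta^\circ)-(v^\top\delta^\circ)\sum_k\rho_ka_k-V_T^{BA}\delta^A.\tag{9}$$

The last term is $O(T^{-1/3})$. To handle the others, let $\iota=(1,1,0)$, and note that $\iota^\top a(p)=1$ for every $p$.

(i) We have $W\iota=W_0\iota+\sum_ka_k$, so $W^{-1}(\frac1n\sum_ka_k)=\tilde O(1/n)$. Hence $W^{-1}a_k=\tilde O(\nu^4)$ for $0\le k\le n$. The second term of (9) thus contributes $n\,\tilde O(\nu^7\nu^4)=\tilde O(\nu^5)$ to $\delta^B$.

(ii) Multiplying the normal equations of $\delta^\circ$ by $\iota^\top$ gives $\frac1n\sum_ka_k^{\circ\top}\delta^\circ=\bar z+\tilde O(1/n)$. Hence $a_k^{\circ\top}\delta^\circ=\bar z+\tilde O(\nu^4)$ for each $k$. Also $\bar z\sum_kr_k=\tilde O(\nu^5)$. By (8),

$$\sum_k\rho_k(z_k-a_k^{\circ\top}\delta^\circ)=g\nu^{10}\Gamma+\tilde O(\nu^5),\qquad\Gamma:=\sum_kZ_{k-1}(z_k-\bar z).$$

Since $2\sum_kZ_{k-1}z_k=Z_n^2-\sum_kz_k^2$, we have $\Gamma=\tilde O(\nu^{-6})$.

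(iii) Let $w$ minimize $\frac12w^\top W_0w-v^\top w$ subject to $a_0^\top w=0$. Then $w$ is $\mathcal G$-measurable, and $W_0w=v-\lambda a_0$ for a scalar $\lambda$. Since $w^\top W_0w=v^\top w$, we have $\|w\|\le C$ and $\lambda=\tilde O(1)$. Using $a_k^\top w=(q_k-q_0)v^\top w$ and (i),

$$w-W^{-1}v=-\lambda W^{-1}a_0+(v^\top w)\sum_k(q_k-q_0)W^{-1}a_k=\tilde O(\nu^2).$$

Substituting (i)–(iii) into (9) gives

$$\delta^B=\delta^\circ+g\nu^{10}\Gamma w+\tilde O(\nu^5).\tag{10}$$

*Step 3: Expectation.* Let $X$ have $X^A=0$ and $X^B=\mathbf 1_{\mathcal E_0}(\delta^\circ+g\nu^{10}\Gamma w)$. By (5) and (10), $\delta-X=\tilde O(\nu^5)$ outside an event of probability at most $3\nu^{10}$. Both $\delta$ and $X$ have second moment at most $CL$, by (F2) and $\mathbb E[\Gamma^2\mid\mathcal G]\le Cn^2$. Cauchy–Schwarz therefore gives $b=\mathbb EX+\tilde O(\nu^5)$.

Now $\mathbb E[\delta^\circ\mid\mathcal G]=0$ and $\mathbb E[\Gamma\mid\mathcal G]=-\frac1n\sum_k(k-1)=-(n-1)/2$. Thus $b^A=\tilde O(\nu^5)$ and

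$$b^B=-\tfrac12\nu^{10}\,\mathbb E\big[(n-1)\,g\,w\,\mathbf 1_{\mathcal E_0}\big]+\tilde O(\nu^5).\tag{11}$$

In particular, $\|b\|\le C\nu^4/M+\tilde O(\nu^5)\le\nu^4/2$.

*Step 4: Sign.* On $\mathcal E_0$ no rare customer arrives during initialization. Hence $W_0=\operatorname{diag}(n_1,n_2,n_3)+n_4\ell\ell^\top$, where the counts $n_j$ sum to at most $\tau$. The count $n_3$ is the number of $e_3$ customers offered price 3.

Since $a_0^\top w=0$, we have $w_2=(3-q_0)v^\top w$. Since $a_0$ is nearly orthogonal to $v$,

$$v^\top w=w^\top W_0w\ge\frac{\|v-\lambda a_0\|^2}{\|W_0\|}\ge\frac c\tau.$$

The third row of $W_0w=v-\lambda a_0$ gives $\ell^\top w=n_3w_2/(n_3+n_4)$. So $\ell^\top w\ge0$ on $\mathcal E_0$, and $\ell^\top w\ge cL^{-4}$ if also $n_3\ge1$. The latter holds when the second customer has feature $e_3$, which has probability at least $1/5$. By (11),

$$b_{u_2}-b_{u_3}=\ell^\top b^B\le-c\nu^4L^{-9}+\tilde O(\nu^5)\le-2\Delta.\qquad∎$$

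#### B.3. Proof of Lemma 3

Work on $\mathcal E\cap\{-\Delta\le G\le-\Delta/2\}$. By (4), both $\mu_t-\theta$ and $\tilde\theta_t-\theta$ have $H_t$-norm $\tilde O(\nu^{-1})$. For $t\ge L^3$, the bound $H_t\succeq\Lambda$ and (6) give

$$\tilde\theta_t^B-\theta^B=\tilde O(\nu^4),\qquad\tilde\theta_t^A-\theta^A=\tilde O(\nu^{-1}t^{-1/2}).\tag{12}$$

By (2), a marginal price in period $t$ exceeds 2 by at most $|G(\tilde\theta_t)|=\tilde O(\nu^4+\nu^{-1}t^{-1/2})$. Put $t_*=\nu^{-12}$. Summing squares shows that marginal customers up to period $t_*$ contribute $\tilde O(\nu^{-4})$ to $V^{BB}$.

We claim that every marginal price after $t_*$ equals 2. Suppose this holds before period $t>t_*$. Counting the initialization and the rare customers as well, $V_{t-1}^{BB}=\tilde O(\nu^{-6})$. By Cauchy–Schwarz, the $B$-part of the right side of (3) has norm at most

$$\|V_{t-1}^{BB}\|^{1/2}\Big(\|S_{t-1}\|_{V_{t-1}^{-1}}+\|\mu_t-\theta\|_{V_{t-1}}\Big)=\tilde O(\nu^{-4}).$$

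Hence $\mu_t^B-\mu^B=\tilde O(\nu^6)$. Both $\tilde\theta_t^B-\mu_t^B$ and $\theta^B-\theta_*^B$ are $\tilde O(\nu^5)$, so $\tilde\theta_t^B-\theta^B=h^B+\tilde O(\nu^5)$. By (12), $\tilde\theta_t^A-\theta^A=\tilde O(\nu^5)$. Therefore

$$G(\tilde\theta_t)=G-2\ell^\top h^B+\tilde O(\nu^5)\ge\Delta-\tilde O(\nu^5)>0,$$

which proves the claim.

At least $T/20$ marginal customers arrive after $t_*$. By (2), each causes a loss of $G^2/(4(Y-U))\ge\Delta^2/(32M)$. Losses are nonnegative in all periods, so (5) gives

$$\mathrm{Reg}(Q)\ge\big(c\Delta\nu^{10}L^{-3}-T^{-1/3}\big)\frac{T\Delta^2}{640M}\ge c\,\nu^{22}L^{-38}\,T\ge\nu^{23}T.\qquad∎$$

#### B.4. Proof of Theorem 1

Let $b_j$ be the conditional mean of $\theta_j^{\rm all}-\theta_j$ given the earlier epochs. By (F2), $\|b_j\|\le C\sqrt L$ in every epoch. Write

$$\hat\theta_i-\theta_*=\frac1{i-1}\sum_{j<i}b_j+\zeta_i.$$

Here $\zeta_i$ is an average of martingale differences, so $\mathbb E\|\zeta_i\|^2\le CL^6/(i-1)$. Thus $\|\hat\theta_i-\theta_*\|\le L$ except with probability $CL^6/(i-1)$.

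For Meta-DP++ and $i>N_1$, (F3) and the lower bound on $N_1$ show that the widened covariance has mean squared error $\tilde O(T^{-2})$. It therefore violates admissibility with probability $\tilde O(1/T)$.

Call an epoch *bad* if it is an exploration epoch or its prior is not admissible. Fix $i>N/2$. For $N$ in the stated range, the expected fraction of bad epochs before $i$ is at most $T^{-1/2}$. By Markov's inequality, with probability at least $1/2$ the following all hold: this fraction is at most $\nu^5$, $\|\zeta_i\|\le\nu^5$, and epoch $i$ is not bad.

On that event, $h=\hat\theta_i-\theta_*$ is within $\tilde O(\nu^5)$ of an average of vectors satisfying the conclusions of Lemma 2. So Lemma 3 applies. Using Lemma 1 for the meta oracle,

$$\mathcal R_{N,T}\ge\tfrac14\nu^{23}NT-CNL\sqrt T\ge\nu^{24}NT.\qquad∎$$

### C. Analysis of Prior Widening

#### C.1. Proof of Lemma 4

Measure parameters in the units $\vartheta=(\theta-\theta_*)/\nu$. Run the meta oracle and $\mathrm{TS}(Q)$ with the same parameter, features, noise and vectors $\xi_t$. Primes refer to $\mathrm{TS}(Q)$, and we drop time indices where possible. The posteriors satisfy

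$$H=I+\nu^2V,\qquad H\mu=\nu^2V\vartheta+\nu S,$$

$$H'=(I+F)^{-1}+\nu^2V',\qquad H'\mu'=(I+F)^{-1}h+\nu^2V'\vartheta+\nu S'.$$

With $J=H^{-1/2}(H'-H)H^{-1/2}$, draw the samples as

$$\tilde\vartheta=\mu+H^{-1/2}\xi,\qquad\tilde\vartheta'=\mu'+H^{-1/2}(I+J)^{-1/2}\xi.$$

Each has the correct conditional law.

Outside an event of probability $O(e^{-cL^2})$, we have $\tau\le L^2$, and $\|\vartheta\|$, $\|\xi_t\|$, $\|S\|_{V^{-1}}$ and $\|S'\|_{V'^{-1}}$ are at most $L$ after initialization. We may also require that

$$\Big\|\sum_{r\le t}(m_r'-m_r)\,\mathbf 1\{\|m_r'-m_r\|\le\nu L^3\epsilon/\sqrt T\}\,\varepsilon_r\Big\|\le\nu L^4\epsilon\quad\text{for all }t.\tag{13}$$

This follows from the sub-Gaussian martingale bound, with a failure probability of the same order.

On this event, (4) shows that all posterior means and samples have norm at most $CL$. Both runs therefore price $e_1$ at 3, price $e_2$ at 2, and give small customers interior prices.

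We show by induction that $\|\tilde\vartheta_t'-\tilde\vartheta_t\|\le L^2\epsilon$. If this holds before period $t$, earlier prices differ only for small customers, and by at most $C\nu L^2\epsilon$. So all earlier indicators in (13) equal one. It follows that $S'-S$ and $V'-V$ are $\tilde O(\nu\epsilon)$. Since $\epsilon\le\nu$,

$$H'-H=-F+\tilde O(\nu\epsilon),\qquad H'(\mu'-\mu)=h+F\mu+\tilde O(\nu\epsilon).$$

Using $H\succeq I$ and $(I+J)^{-1/2}=I-J/2+O(\|J\|^2)$, we obtain

$$\tilde\vartheta'-\tilde\vartheta=\phi+\tilde O(\nu\epsilon),\qquad\phi:=H^{-1}\big(h+F\mu+\tfrac12FH^{-1/2}\xi\big).$$

Since $\|\phi\|\le CL\epsilon$, the induction closes.

Let $\gamma=(-\frac16,-\frac16,\frac14,\frac14)$ be the gradient of a small customer's optimal price with respect to $(y_1,y_2,u_1,u_2)$ at $\theta_*$. Let $p^*$ be that customer's optimal price under $\theta$. Then

$$p'-p=\nu\gamma^\top\phi+\tilde O(\nu^2\epsilon),\qquad p-p^*=\nu\gamma^\top(\tilde\vartheta-\vartheta)+\tilde O(\nu^2).$$

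The two runs' losses on this customer differ by

$$\frac{6+\tilde O(\nu)}{\sqrt T}\big[(p'-p^*)^2-(p-p^*)^2\big]=\frac{12\nu^2}{\sqrt T}\Big[(\gamma^\top\phi)\,\gamma^\top(\tilde\vartheta-\vartheta)+\tilde O(\nu\epsilon)\Big].$$

The leading term involves only the oracle's run. Given the oracle's history and the current feature, $\mu-\vartheta$ has mean zero and is independent of $\xi$. Hence the conditional mean of $(\gamma^\top\phi)\,\gamma^\top(\tilde\vartheta-\vartheta)$ is $\frac12\gamma^\top H^{-1}FH^{-1}\gamma$.

The losses and the leading terms have second moments polynomial in $T$, so the exceptional event contributes $O(e^{-cL^2})$. A customer is small with probability $1/3$. Summing over periods proves the expansion, with

$$\Omega=\frac2T\,\mathbb E\sum_{t>\tau}H_t^{-1}\gamma\gamma^\top H_t^{-1}.$$

Clearly $\operatorname{tr}\Omega\le C$. For the lower bound, let $f$ be the unit vector of coordinate $y_1$. On the good event, $f^\top H_tf\le1+\nu^2(\tau+1)\le2$. Therefore

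$$\|\gamma\|\,\|H_t^{-1}\gamma\|\ge\gamma^\top H_t^{-1}\gamma\ge\frac{(\gamma^\top f)^2}{f^\top H_tf}\ge\frac1{72},$$

and so $\operatorname{tr}\Omega\ge c$. ∎

#### C.2. Proof of Theorem 2

Fix $i>N_1$, and let $h_i$, $F_i$ and $\epsilon_i$ describe $Q_i$ as in Lemma 4. On this instance $\omega_i$ is of order $\sqrt{\log(NT)/i}$, so $\omega_i\le C/T$.

In the $(y,u)$ coordinates, the widening is $\omega_i$ times a fixed positive definite matrix. By (F3),

$$\operatorname{tr}(\Omega\,\mathbb EF_i)\ge c\nu^{-2}\omega_i,\qquad\mathbb E\epsilon_i^2\le C\nu^{-4}\omega_i^2.$$

When $\epsilon_i\le\nu$ we apply Lemma 4. Otherwise we use $\mathrm{Reg}(Q_i)-\mathrm{Reg}(P_*)\ge-CL\sqrt T$, from Lemma 1. Note that $\Pr(\epsilon_i>\nu)\le\mathbb E\epsilon_i^2/\nu^2$ and $\mathbb E[\epsilon_i\mathbf 1\{\epsilon_i>\nu\}]\le\mathbb E\epsilon_i^2/\nu$. Together these give

$$\mathbb E\,\mathrm{Reg}(Q_i)-\mathrm{Reg}(P_*)\ge\omega_i\sqrt T\,\big(c-\tilde O(\nu)-CL\nu^{-6}\omega_i\big)-Ce^{-cL^2}\ge\tfrac c2\,\omega_i\sqrt T.$$

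The last step uses $N\le\exp(L^{3/2})$.

Summing over $N_1<i\le N$ gives at least $c\sqrt{NT\log N}$. The exploration epochs subtract at most $CN_1L\sqrt T\le T^{5/2}\,\mathrm{polylog}(T)$. This is of lower order, because $N\ge T^5$. ∎

### D. Proof of Theorem 3

Here constants may depend on the instance as in the theorem. Any prices give expected regret at most $CT$ per epoch. By (F1) and $T\ge C\log(2N)$, incomplete initializations contribute at most $C/N$ per epoch to either bound.

*(a)* Condition on $\theta_i$ and on the features of the initializations in epochs $1,\dots,i$, assuming all are complete. Then $\hat\theta_i\sim\mathcal N(\theta_*,\Sigma^{(i)})$ with $\|\Sigma^{(i)}\|\le C/i$.

We follow BSZ's prior alignment. The algorithm and the oracle have the same posterior covariance after initialization. Their later behavior depends on the prior mean $\mu$ and the initial demands only through

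$$\Sigma_*^{-1}\mu+\sum_{t\le\tau}m_tD_t.$$

This vector is Gaussian with the same mean for both policies. Its covariance is $V_\tau$ for the oracle and $V_\tau+\Sigma_*^{-1}\Sigma^{(i)}\Sigma_*^{-1}$ for the algorithm.

Let $s_k\le C/i$ be the eigenvalues of $V_\tau^{-1/2}\Sigma_*^{-1}\Sigma^{(i)}\Sigma_*^{-1}V_\tau^{-1/2}$. For $i$ large enough that all $s_k\le1/2$, the $\chi^2$-divergence of the algorithm's law from the oracle's is

$$\prod_k(1-s_k^2)^{-1/2}-1\le C/i^2.$$

By Cauchy–Schwarz and Lemma 1, the expected regrets differ by at most $(C/i)(\mathbb E R^2)^{1/2}\le C\sqrt T\,L/i$.

*(b)* Let $f(\psi)$ be the expected regret when the prior has parameters $\psi=(\mu,\Sigma)$, and let $\psi_*=(\theta_*,\Sigma_*)$. First suppose $\|\psi-\psi_*\|\le\underline\lambda/2$.

The log-density of an epoch's trajectory, including the samples, depends on $\psi$ only through $\sum_{t>\tau}l_t$. Here $l_t$ is the log-density of the posterior at $\tilde\theta_t$. The natural parameters $(\Sigma^{-1}\mu,\Sigma^{-1})$ of the prior enter those of the posterior additively. With respect to them, $\nabla l_t$ is the conditionally centered statistic $(\tilde\theta_t,-\frac12\tilde\theta_t\tilde\theta_t^\top)$, and $-\nabla^2l_t$ is its conditional covariance.

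By (4) and (F2), $\mathbb E\|\tilde\theta_t\|^8\le CL^4$, uniformly over these $\psi$. Burkholder's inequality for martingales and the triangle inequality give, respectively,

$$\Big\|\sum_t\nabla l_t\Big\|_{\mathrm L^4}\le CL\sqrt T,\qquad\Big\|\sum_t\nabla^2l_t\Big\|_{\mathrm L^2}\le CL^2T.$$

Also $\|R\|_{\mathrm L^2}\le CT$. These uniform bounds justify differentiating under the expectation:

$$\nabla f=\mathbb E\Big[R\sum_t\nabla l_t\Big],\qquad\nabla^2f=\mathbb E\Big[R\Big(\big(\textstyle\sum_t\nabla l_t\big)^{\otimes2}+\sum_t\nabla^2l_t\Big)\Big].$$

Both have norm at most $CT^2L^2$. By the chain rule, the same holds for the derivatives with respect to $\psi$. Hence

$$f(\psi)\le f(\psi_*)+\langle\nabla f(\psi_*),\psi-\psi_*\rangle+CT^2L^2\|\psi-\psi_*\|^2.$$

After enlarging $C$, this also holds when $\|\psi-\psi_*\|>\underline\lambda/2$, because $0\le f\le CT$.

Set $\psi=(\hat\theta_i,\hat\Sigma_i)$ and take expectations. By (F3), the linear term is at most $C/N$ and the quadratic term is at most $CT^2L^2/i$. ∎
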